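# STATE CONSTRAINTS FOR HAMILTONIANS WHICH ARE NOT UNIFORMLY CONTINUOUS IN THE GRADIENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We compare a continuous subsolution $u$ of $u+H(x,u,\nabla u)=0$ in a bounded domain $\Omega\subset R^N$ with a continuous supersolution $v$ on $\overline\Omega$. The Hamiltonian is nondecreasing in $u$ and satisfies the usual structure condition in $x$, but it need not be convex, coercive or uniformly continuous in $p$. Capuzzo-Dolcetta and Lions asked whether comparison holds as soon as $v$ is Lipschitz. We prove that it does in every plane $C^1$ domain, even if $v$ is only locally Lipschitz in $\Omega$, and that it fails in some smooth domains for each $N\ge3$. In $C^2$ domains of any dimension, we replace uniform continuity in $p$ by a condition with a polynomial weight, whose exponent depends on the Hölder regularity of $u$. The exponents obtained are optimal, for continuous $v$ when $N\geq2$ and for Lipschitz $v$ when $N\ge3$.

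## I. INTRODUCTION

The subject of this paper is the comparison principle for the equation

$$u+H(x,u,\nabla u)=0\quad\text{in }\Omega,\tag{1}$$

where $\Omega$ is a bounded domain of $R^N$ and $H$ is continuous on $\overline\Omega\times R\times R^N$. A *state-constraint solution* of (1) is a function in $C(\overline\Omega)$ which is a viscosity subsolution in $\Omega$ and a viscosity supersolution on $\overline\Omega$. H. M. Soner [10] introduced this notion to characterize the value functions of control problems whose trajectories must remain in $\overline\Omega$.

The basic result for general Hamiltonians is due to I. Capuzzo-Dolcetta and P.-L. Lions [3, Theorem III.1]. Let $\Omega$ be smooth and let $H$ be nondecreasing in its second argument. Then a continuous subsolution $u$ lies below a continuous supersolution $v$ in two situations. In the first, $H$ satisfies the structure condition (H2) recalled below and is uniformly continuous in $p$ near $\partial\Omega$. In the second, $u$ is Lipschitz. The same authors dispensed with uniform continuity for strictly starshaped domains and for convex Hamiltonians [3, Theorems III.5, III.6]. They left open whether Lipschitz continuity of $v$ would be enough [3, Remark (ii) after Theorem III.1].

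Uniform continuity in $p$ is a serious restriction. It already excludes $p_1^2-p_2^2$, and it is not needed when $u$ and $v$ are ordered on $\partial\Omega$ (see M. G. Crandall and P.-L. Lions [4]).

The theory was extended to generalized Dirichlet conditions and to semicontinuous solutions by G. Barles and B. Perthame [1], H. Ishii [6], and H. Ishii and S. Koike [7]. N. Forcadel, C. Imbert and R. Monneau [5] treat evolution problems with general boundary conditions, for Hamiltonians which are coercive in the normal direction. Comparison with a Lipschitz supersolution is recalled without proof in the preprint of Y. Kim, H. V. Tran and S. N. T. Tu [8, Theorem 2.3]. We shall see that for $N\ge3$ such a statement needs a further hypothesis, for instance the coercivity assumed in the main results of [8]. To our knowledge, it has not been decided before whether uniform continuity can be removed from the theorem of [3], with or without a Lipschitz supersolution.

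In §II we list the assumptions and isolate the last step of the comparison proofs. The monotonicity condition (H1) and the structure condition (H2) are in force throughout.

In §III we work in $C^2$ domains and allow the continuity of $H$ in $p$ to deteriorate with a weight $|p|^\gamma$. Suppose that $|u(x)-u(y)|=o(|x-y|^\alpha)$, where $0\le\alpha<1$. We prove comparison for $\gamma\le\alpha/(1-\alpha)$, and for $\gamma\le1/(1-\alpha)$ if $v$ is Lipschitz. The first situation of [3] is the case $\alpha=\gamma=0$.

§IV contains the main positive result. In a plane $C^1$ domain, comparison holds with no additional hypothesis on $H$, provided that near each point of the open set $\Omega$ one of $u,v$ is Lipschitz. The proof extends the dilation argument of [3] to domains which are not starshaped.

In §V we construct problems with two state-constraint solutions in smooth domains. They show that the first exponent above is optimal for $N\ge2$ and the second for $N\ge3$. They also show that the interior regularity assumed in §IV cannot be omitted. Thus, under (H1) and (H2), the question raised in [3] has a positive answer for $N=2$ and a negative one for every $N\ge3$.

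## II. PRELIMINARY FACTS

For $w\in C(\overline\Omega)$ and $x\in\overline\Omega$, the set $D^-w(x)$ consists of the vectors $p$ such that

$$w(y)\ge w(x)+p\cdot(y-x)+o(|y-x|)\quad\text{as }y\to x,\ y\in\overline\Omega,$$

and $D^+w=-D^-(-w)$. We write $n$ for the outward unit normal to $\partial\Omega$.

In §§II–IV, the functions $u,v,f$ belong to $C(\overline\Omega)$, $u$ is a subsolution of (1) in $\Omega$, and $v$ is a supersolution of $v+H(x,v,\nabla v)+f=0$ on $\overline\Omega$. This means that

$$u(x)+H(x,u(x),p)\le0\quad\text{for }x\in\Omega,\ p\in D^+u(x),\tag{2}$$

$$v(y)+H(y,v(y),q)+f(y)\ge0\quad\text{for }y\in\overline\Omega,\ q\in D^-v(y).\tag{3}$$

We set $M=\max_{\overline\Omega}(u-v)$. The inequality to be proved is

$$\max_{\overline\Omega}(u-v)^+\le\max_{\overline\Omega}f^+.\tag{4}$$

The assumptions on $H$ are the following.

(H1) $H(x,s,p)$ is nondecreasing in $s$.

(H2) $|H(x,s,p)-H(y,s,p)|\le\omega(|x-y|(1+|p|),|s|)$ for all $x,y\in\overline\Omega$, $s\in R$, $p\in R^N$.

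(H3)$_\gamma$ $|H(x,s,p)-H(x,s,q)|\le\mu(|p-q|(1+|p|+|q|)^\gamma,|s|)$ for all $x\in\Gamma_0$, $s\in R$, $p,q\in R^N$.

Here $\gamma\geq0$ and $\Gamma_0$ is a neighborhood of $\partial\Omega$ in $\overline\Omega$. The functions $\omega,\mu$ are continuous, nondecreasing in each variable, and vanish when their first argument does. Assumption (H3) of [3] is (H3)$_0$.

The following observation is standard (compare [4]).

**Lemma II.1.** *Assume (H1), (H2), (2), (3). Suppose that there are $x_k\in\Omega$, $y_k\in\overline\Omega$, $p_k\in D^+u(x_k)$ and $q_k\in D^-v(y_k)$ such that*

$$u(x_k)-v(y_k)\to M,\qquad|x_k-y_k|(1+|p_k|)\to0,\tag{5}$$

$$H(y_k,v(y_k),q_k)-H(y_k,v(y_k),p_k)\to0.\tag{6}$$

*Then (4) holds.*

*Proof.* We may assume $M>0$, so that $u(x_k)>v(y_k)$ for large $k$. By (2), (3) and (H1),

$$u(x_k)-v(y_k)\le f(y_k)+H(y_k,v(y_k),q_k)-H(x_k,v(y_k),p_k).$$

By (H2), (5) and (6), the right side is at most $\max f+o(1)$. $\square$

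## III. COMPARISON UNDER A WEIGHTED CONTINUITY ASSUMPTION

For $0\le\alpha<1$, let $c^{0,\alpha}(\overline\Omega)$ be the space of functions $u$ such that

$$\sup\{|u(x)-u(y)|:\ x,y\in\overline\Omega,\ |x-y|\le r\}=o(r^\alpha)\quad\text{as }r\to0.$$

Thus $c^{0,0}(\overline\Omega)=C(\overline\Omega)$, and $C^{0,\beta}(\overline\Omega)\subset c^{0,\alpha}(\overline\Omega)$ for $\beta>\alpha$.

**Theorem III.1.** *Let $\Omega$ be bounded and of class $C^2$. Assume (H1), (H2), (H3)$_\gamma$, and let $u\in c^{0,\alpha}(\overline\Omega)$ and $v\in C(\overline\Omega)$ satisfy (2), (3), where $0\le\alpha<1$. Then (4) holds in each of the following cases:*

*(i) $\gamma\le\alpha/(1-\alpha)$;*

*(ii) $v$ is Lipschitz on $\overline\Omega$ and $\gamma\le1/(1-\alpha)$.*

*Remarks.* (i) If $H=H_0(p)-\ell(x)$, with $H_0$ a polynomial of degree $m\geq1$ and $\ell$ continuous, we may take $\gamma=m-1$. For quadratic $H_0$, a Lipschitz supersolution can therefore be compared with every continuous subsolution.

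(ii) The proof uses the inward shift of Soner [10], as in [3], with a penalty adjusted to the modulus of $u$. Case (ii) rests on the fact that the error caused by the shift does not involve the normal component of the gradient. Hölder continuity has been used in another state-constraint comparison result, for homogeneous superquadratic Hamiltonians, by F. Bozorgnia, D. Kwon and S. N. T. Tu [2, Theorem A.3].

*Proof of Theorem III.1.* Let $d=\operatorname{dist}(\cdot,\partial\Omega)$. Choose $r_0>0$ so small that $\{d\le2r_0\}\cap\overline\Omega$ is contained in $\Gamma_0$ and in a tubular neighborhood of $\partial\Omega$; in particular $d$ is $C^2$ there. Let $T=\zeta(d)\nabla d$, where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ on $[0,r_0/2]$ and $\zeta=0$ on $[r_0,\infty)$. Then $T\in C^1(\overline\Omega)$, the matrix $DT$ is symmetric, and

$$DT(y)\,n(y)=0\quad\text{for }y\in\partial\Omega.\tag{7}$$

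For $\varepsilon\le r_0/2$ and $y\in\overline\Omega$, the open ball of center $y+\varepsilon T(y)$ and radius $\varepsilon$ lies in $\Omega$.

For every $\eta>0$ there is $C_\eta$ such that $|u(x)-u(y)|\le\eta|x-y|^\alpha+C_\eta|x-y|$ for $x\neq y$. Hence

$$m_\varepsilon:=\sup_{x,y}\frac{|u(x)-u(y)|}{1+|x-y|/\varepsilon}\le\eta\varepsilon^\alpha+C_\eta\varepsilon,$$

so that $m_\varepsilon=o(\varepsilon^\alpha)$. Pick $\kappa_\varepsilon>0$ with $m_\varepsilon=o(\kappa_\varepsilon)$ and $\kappa_\varepsilon=o(\varepsilon^\alpha)$. Let $(x,y)=(x_\varepsilon,y_\varepsilon)$ maximize over $\overline\Omega\times\overline\Omega$ the function

$$u(x)-v(y)-\kappa_\varepsilon|w|^2,\qquad w=\frac{x-y}\varepsilon-T(y).$$

Comparison with the point $(y+\varepsilon T(y),y)$ gives $\kappa_\varepsilon|w|^2\le m_\varepsilon(1+|w|)$, so $w\to0$. Consequently $x\in\Omega$ and $|x-y|\le2\varepsilon$ for small $\varepsilon$. Comparison with $(x_0+\varepsilon T(x_0),x_0)$, where $x_0$ maximizes $u-v$, then shows that $u(x)-v(y)\to M$. Moreover,

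$$p=\frac{2\kappa_\varepsilon}{\varepsilon}w\in D^+u(x),\qquad q=p+\varepsilon DT(y)p\in D^-v(y),$$

and

$$1+|p|+|q|=o(\varepsilon^{\alpha-1}).\tag{8}$$

This proves (5). If $y\notin\Gamma_0$ then $p=q$. By (H3)$_\gamma$ and Lemma II.1, it remains to check that

$$|p-q|(1+|p|+|q|)^\gamma\to0.\tag{9}$$

In case (i), we have $|p-q|\le C\varepsilon|p|=o(\varepsilon^\alpha)$, and (9) follows from (8).

In case (ii), let $L$ be a Lipschitz constant of $v$. If $y\in\Omega$, then $|q|\le L$. If $y\in\partial\Omega$, the tangential part of $q$ has length at most $L$, as one sees by restricting $v$ to curves in $\partial\Omega$. In view of (7), $|DT(y)q|\le C$ in both situations. Since $DT(y)q=(I+\varepsilon DT(y))DT(y)p$, the vector $DT(y)p$ is bounded as well. Thus $|p-q|\le C\varepsilon$, while (8) gives $(1+|p|+|q|)^{1/(1-\alpha)}=o(1/\varepsilon)$. This proves (9). $\square$

## IV. COMPARISON IN PLANE DOMAINS

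No form of (H3)$_\gamma$ is assumed in this section. We use instead the interior condition

$$\text{each point of }\Omega\text{ has a neighborhood on which }u\text{ or }v\text{ is Lipschitz.}\tag{10}$$

The Lipschitz constants may blow up at any rate near $\partial\Omega$.

**Theorem IV.1.** *Let $\Omega\subset R^2$ be a bounded domain of class $C^1$. Assume (H1), (H2), and let $u,v\in C(\overline\Omega)$ satisfy (2), (3) and (10). Then (4) holds.*

**Corollary IV.1.** *Assume (H1), (H2). Suppose either that $N=2$ and $\Omega$ is of class $C^1$, or that $\Omega$ is of class $C^2$ and (H3)$_1$ holds. If (1) has a Lipschitz state-constraint solution, then it has no other state-constraint solution in $C(\overline\Omega)$.*

In the first case, the corollary follows by applying Theorem IV.1 twice. In the second, one applies Theorem III.1(i) with $\alpha=1/2$ and Theorem III.1(ii) with $\alpha=0$.

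We deduce Theorem IV.1 from a result valid in every dimension. Let us say that a bounded $C^1$ domain $\Omega\subset R^N$ has *property (G)* if there are an open set $W\supset\partial\Omega$ and a function $h$ on $W\times R^N$, of class $C^\infty$ for $p\ne0$, such that

(G1) $h(y,\cdot)$ is convex and positively homogeneous of degree one;

(G2) $\nabla_yh(y,p)=a(y,p)\,p$ for $p\neq0$, with a scalar function $a$;

(G3) $h(y,n(y))<0$ for $y\in\partial\Omega$.

If $y\cdot n(y)>0$ on $\partial\Omega$, one may take $h=-p\cdot y$. This choice corresponds to the dilations of [3, Theorem III.5]. The role of (G2) is to make the two gradients in the doubling argument exactly equal whenever they are large.

**Proposition IV.1.** *Let $\Omega\subset R^N$ be a bounded $C^1$ domain with property (G). Assume (H1), (H2), and let $u,v\in C(\overline\Omega)$ satisfy (2), (3) and (10). Then (4) holds.*

**Proposition IV.2.** *Every bounded $C^1$ domain of $R^2$ has property (G).*

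Together, these two propositions give Theorem IV.1.

*Proof of Proposition IV.1.* **Step 1. Interior maxima.** Suppose that $u-v$ attains its maximum at some $x_0\in\Omega$. Let $(x_k,y_k)$ maximize $u(x)-v(y)-k|x-y|^2-|y-x_0|^2$ over $\overline\Omega\times\overline\Omega$. Then $x_k,y_k\to x_0$, and

$$p_k=2k(x_k-y_k)\in D^+u(x_k),\qquad q_k=p_k-2(y_k-x_0)\in D^-v(y_k).$$

By (10), one of these two sequences is bounded. Since $p_k-q_k\to0$, both are bounded, and Lemma II.1 applies. We assume from now on that all maximum points of $u-v$ lie on $\partial\Omega$.

**Step 2. A modification of $h$.** Fix $\delta>0$ with $h(y,n(y))\le-2\delta$ on $\partial\Omega$. Fix a bounded open set $W_0\supset\partial\Omega$ with $\overline{W_0}\subset W$, and let $S=1+\max|v|$. Choose $R_0\ge1$ so that the closed $S/R_0$-neighborhood of $\overline{W_0}$ lies in $W$. Let $\zeta$ be smooth, with $\zeta=0$ on $[0,1]$ and $\zeta=1$ on $[2,\infty)$. For $R\ge R_0$, $y\in\overline{W_0}$ and $|s|\le S$, put

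$$E(y,s,p)=\zeta\Big(\frac{|p|}R\Big)\Big[h\Big(y-\frac{sp}{|p|^2},p\Big)-h(y,p)\Big],$$

with $E=0$ for $|p|\le R$. By (G2), the bracket equals

$$-s\int_0^1a\Big(y-\frac{\theta sp}{|p|^2},p\Big)\,d\theta.$$

The function $a$ is smooth and homogeneous of degree zero in $p$. Therefore

$$|E|+|E_s|\le C_0,\qquad\|D_p^2E\|\le C_0|p|^{-2},$$

with $C_0$ independent of $R\geq R_0$.

Now fix $R\ge\max(R_0,4C_0/\delta)$ and let $\psi(r)=\delta\int_0^r\frac{\sigma}{R+\sigma}\,d\sigma$. The Hessian of $\psi(|p|)$ has eigenvalues $\delta R/(R+|p|)^2$ and $\delta/(R+|p|)$. They are positive, and for $|p|\ge R$ they are at least $\delta R/(4|p|^2)\geq C_0|p|^{-2}$. It follows that

$$G(y,s,p)=h(y,p)+E(y,s,p)+\psi(|p|)$$

is convex in $p$. The functions $G$, $\nabla_yG$, $G_s$ are continuous, $|G_s|\le C_0$, and

$$G(y,s,0)=0,\qquad h(y,p)-C_0\le G(y,s,p)\le h(y,p)+\delta|p|+C_0.\tag{11}$$

For $|p|\ge2R$ we have $G=h(y-sp/|p|^2,p)+\psi(|p|)$. Hence (G2) yields

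$$\nabla_yG+G_s\,p=0\quad\text{for }|p|\ge2R.\tag{12}$$

**Step 3. The test function.** For $\varepsilon>0$ define

$$\Psi(x,y,s)=\max_{p\in R^N}\Big\{p\cdot(x-y)-\varepsilon G(y,s,p)-\frac{\varepsilon^2}2|p|^2\Big\}.$$

The expression in braces is strongly concave in $p$. It has a unique maximizer $P$, which depends continuously on $(x,y,s)$. Therefore $\Psi$ is continuous, and it is $C^1$ for $y\in W_0$, $|s|<S$, with

$$\nabla_x\Psi=P,\qquad\nabla_y\Psi=-P-\varepsilon\nabla_yG(y,s,P),\qquad\Psi_s=-\varepsilon G_s(y,s,P).\tag{13}$$

Since the expression in braces vanishes at $p=0$, strong concavity gives

$$\Psi\ge\tfrac12\varepsilon^2|P|^2.\tag{14}$$

Taking $p=\xi/\varepsilon$ and using (11), we also find, with $z=(x-y)/\varepsilon$,

$$\Psi\ge\xi\cdot z-h(y,\xi)-\delta|\xi|-\tfrac12|\xi|^2-C_0\varepsilon\quad\text{for all }\xi\in R^N.\tag{15}$$

Let $(x,y)=(x_\varepsilon,y_\varepsilon)$ maximize

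$$\Phi(x,y)=u(x)-v(y)-\Psi(x,y,v(y))$$

over $\overline\Omega\times(\overline\Omega\cap\overline{W_0})$. Take a maximum point $x_0\in\partial\Omega$ of $u-v$, and let $z_0=\nabla_ph(x_0,n(x_0))$. By (G1), $p\cdot z_0\le h(x_0,p)$ for all $p$. In particular $z_0\cdot n(x_0)<0$, so $x_0+\varepsilon z_0\in\Omega$ for small $\varepsilon$. By (11), $\Psi(x_0+\varepsilon z_0,x_0,v(x_0))\le C_0\varepsilon$. Thus $\max\Phi\ge M-o(1)$.

It follows that $\Psi$ is bounded at the maximum point, and (15) with $\xi=z$ shows that $z$ is bounded. Hence $u(x)-v(y)\le M+o(1)$. Combining this with (14), we obtain

$$u(x)-v(y)\to M,\qquad\Psi\to0,\qquad\varepsilon P\to0,\qquad|x-y|\le C\varepsilon.\tag{16}$$

Along a subsequence, $z\to\bar z$ and $y\to\bar y$. The point $\bar y$ maximizes $u-v$, so $\bar y\in\partial\Omega$, and $y\in W_0$ for small $\varepsilon$. In (15) take $\xi=\theta n(\bar y)$ with $\theta>0$, let $\varepsilon\to0$, divide by $\theta$ and let $\theta\to0$. This gives $\bar z\cdot n(\bar y)\le-\delta$. As $\partial\Omega$ is $C^1$ and $y\in\overline\Omega$, we conclude that $x=y+\varepsilon z\in\Omega$ for small $\varepsilon$.

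**Step 4. Conclusion.** By (13), $P\in D^+u(x)$. With $x$ fixed, the function $\Theta(y',s)=s+\Psi(x,y',s)$ is $C^1$, and $\Theta_s\ge1/2$ for small $\varepsilon$. The implicit function theorem provides a $C^1$ function $\phi$ near $y$ such that $\phi(y)=v(y)$ and $\Theta(y',\phi(y'))=\Theta(y,v(y))$. Maximality of $\Phi$ gives $\Theta(y',v(y'))\ge\Theta(y,v(y))$. Thus $v\ge\phi$ near $y$ in $\overline\Omega$, and

$$q=\nabla\phi(y)=\frac{P+\varepsilon\nabla_yG}{1-\varepsilon G_s}\in D^-v(y),\qquad q-P=\varepsilon\,\frac{\nabla_yG+G_sP}{1-\varepsilon G_s}.$$

If $|P|\ge2R$, then $q=P$ by (12). If $|P|\le2R$, then $|q-P|\le C\varepsilon$. So (6) follows from the uniform continuity of $H$ on compact sets. Since (16) implies (5), Lemma II.1 completes the proof. $\square$

We turn to the construction of $h$ in the plane. The function $p\cdot V(y)$ satisfies (G1) and (G2) for every field $V(y)=\lambda y+b$ with $\lambda\in R$, $b\in R^2$. We shall patch finitely many such fields along the boundary.

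We use the following elementary fact. Suppose that a simple curve is divided into finitely many closed arcs, and that a function is given in a neighborhood of each arc. If these functions agree near the common endpoints, they define a single function in a thin neighborhood of the curve.

A point of a curve is called *flat* if the curve is a straight segment near that point.

**Lemma IV.1.** *Let $y_*$ be a nonflat point of an oriented $C^1$ Jordan curve $\Gamma\subset R^2$, and let $\eta>0$. There is a closed arc $\Sigma\subset\Gamma\cap B(y_*,\eta)$, running from a point $A$ to a point $B$ and having $y_*$ in its interior, with the following property. There exist a norm $\|\cdot\|$ on $R^2$ and a function $g(y,p)$, defined for $y$ near $\Sigma$, both smooth for $p\neq0$, such that*

*(a) $g$ is positively homogeneous of degree one in $p$ and satisfies (G2);*

*(b) $g=0$ for $y$ near $A$, and $g=p\cdot(y-y_*)$ for $y$ near $B$;*

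*(c) $\|p\|\pm g(y,p)$ are convex in $p$, and $|g(y,p)|\le\|p\|\le\eta|p|$.*

*Proof.* Consider first the points $A_0=(-1,0)$, $O_0=(0,1)$, $B_0=(1,0)$. They are not collinear, so the three open cones

$$U_X=\{(p,t)\in R^2\times R:\ p\cdot X\ne t\},\qquad X=A_0,O_0,B_0,$$

cover $R^3\setminus\{0\}$. Take a smooth partition of unity $(\phi_X)$ on the unit sphere with $\operatorname{supp}\phi_X\subset U_X$, and extend it homogeneously of degree zero. If $\xi$ is close to $X$, then $\phi_X(p,p\cdot\xi)=0$ for all $p\ne0$. For $|\xi|,|\xi_*|\le4$ set

$$g_-(\xi,p)=\phi_{A_0}(p,p\cdot\xi)\;p\cdot(\xi-\xi_*),\qquad g_+(\xi,p)=\big(1-\phi_{B_0}(p,p\cdot\xi)\big)\;p\cdot(\xi-\xi_*).$$

These functions depend on $\xi$ only through $p\cdot\xi$. We have $g_-=0$ near $A_0$, $g_-=g_+$ near $O_0$, and $g_+=p\cdot(\xi-\xi_*)$ near $B_0$.

A function $rk(\vartheta)$, written in polar coordinates, is convex when $k+k''\ge0$. Hence there is a constant $C_1$, independent of $\xi$ and $\xi_*$, such that $|g_\pm|\le C_1|p|$ and the four functions $C_1|p|+g_\pm$, $C_1|p|-g_\pm$ are convex in $p$.

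Now take an arc $\Sigma$ around $y_*$ so short that it is a graph over its chord $[A,B]$. It differs from the chord because $y_*$ is not flat. Let $O\in\Sigma$ be a point farthest from the line $AB$. Let $y=\frac12(A+B)+L\xi$ be the affine map which sends $A_0,O_0,B_0$ to $A,O,B$. The matrix $L$ is invertible and has norm at most $2\operatorname{diam}\Sigma$.

On $\Sigma$ we have $|\xi_2|\le1$ by the choice of $O$. Projecting orthogonally on the chord, we then get $|\xi_1|\le2$. Let $\xi_*$ correspond to $y_*$, and define

$$g(y,p)=\begin{cases}g_-(\xi,L^Tp)&\text{near the arc }AO,\\ g_+(\xi,L^Tp)&\text{near the arc }OB,\end{cases}\qquad\|p\|=C_1|L^Tp|.$$

Since $L^Tp\cdot\xi=p\cdot(y-\frac12(A+B))$, properties (a) and (b) hold. The constant $C_1$ does not depend on $\Sigma$, so (c) holds if $\Sigma$ is short enough. $\square$

*Proof of Proposition IV.2.* The boundary consists of finitely many disjoint $C^1$ Jordan curves. It suffices to construct $h$ near one of them, say $\Gamma$.

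Let $\theta>0$ be small. There are nonflat points $y_1,\dots,y_m$, in cyclic order, such that $n$ oscillates by at most $\theta$ on each arc $\Gamma_j$ from $y_j$ to $y_{j+1}$ (indices are taken modulo $m$). Indeed, start from any sufficiently fine subdivision, and replace each flat subdivision point by the two ends of the maximal segment of $\Gamma$ containing it. Each new arc is either such a segment or a part of an old arc.

By Rolle's theorem, $n$ takes on $\Gamma_j$ a value $\nu_j$ orthogonal to $y_{j+1}-y_j$. Put

$$T_j=-\frac{\nu_{j-1}+\nu_j}{1+\nu_{j-1}\cdot\nu_j}.$$

Then $T_j\cdot\nu_j=T_{j+1}\cdot\nu_j=-1$. Since we are in the plane, $T_{j+1}-T_j=\lambda_j(y_{j+1}-y_j)$ for some real $\lambda_j$. Define

$$V_j(y)=T_j+\lambda_j(y-y_j).$$

Both $T_j$ and $T_{j+1}$ equal $-\nu_j+O(\theta)$, and $|y-y_j|\le2|y_{j+1}-y_j|$ on $\Gamma_j$. Hence $V_j=-n+O(\theta)$ on $\Gamma_j$, with absolute constants. We fix $\theta$ so that $V_j\cdot n\le-1/2$ on $\Gamma_j$ for all $j$. Since $V_{j-1}(y_j)=T_j$, we have

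$$V_j(y)-V_{j-1}(y)=b_j(y-y_j),\qquad b_j=\lambda_j-\lambda_{j-1}.\tag{17}$$

Apply Lemma IV.1 at each $y_j$, with $\eta$ so small that the resulting arcs $\Sigma_j$ are disjoint. Let $g_j$ and $\|\cdot\|_j$ be the corresponding functions and norms, and let $h_0(p)=\sum_j|b_j|\,\|p\|_j$. Set

$$h(y,p)=\begin{cases}h_0(p)+p\cdot V_{j-1}(y)+b_jg_j(y,p)&\text{near }\Sigma_j,\\ h_0(p)+p\cdot V_j(y)&\text{near the arc between }\Sigma_j\text{ and }\Sigma_{j+1}.\end{cases}$$

By (b) and (17), these definitions agree near the endpoints of the $\Sigma_j$. Properties (G1) and (G2) follow from (a) and (c). Finally, (17) and (c) give

$$h(y,n(y))\le-\tfrac12+3\eta\sum_j|b_j|\quad\text{on }\Gamma.$$

The $b_j$ do not depend on $\eta$, so (G3) holds for small $\eta$. $\square$

## V. NONUNIQUENESS RESULTS

The Hamiltonians of this section do not depend on $s$, so that (H1) is automatic.

**Theorem V.1.** *Let $N\ge2$, $0<\beta<1$ and $\gamma=\beta/(1-\beta)$. There are a bounded $C^\infty$ domain $\Omega\subset R^N$ and a bounded continuous $H(x,p)$, satisfying (H2) and (H3)$_\gamma$, for which (1) has two distinct state-constraint solutions in $C^{0,\beta}(\overline\Omega)$.*

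**Theorem V.2.** *Let $N\ge3$, $0\le\alpha<1$ and $\gamma>1/(1-\alpha)$. There are a bounded $C^\infty$ domain $\Omega\subset R^N$ and a bounded continuous $H(x,p)$, satisfying (H2) and (H3)$_\gamma$, for which (1) has two distinct state-constraint solutions $w\ge v$. Here $v$ is Lipschitz on $\overline\Omega$, while $w$ belongs to $c^{0,\alpha}(\overline\Omega)$ and is locally Lipschitz in $\Omega$.*

*Remarks.* (i) If $\gamma>\alpha/(1-\alpha)$, then $\beta=\gamma/(1+\gamma)>\alpha$. Thus Theorem V.1 shows that the exponent in Theorem III.1(i) is optimal for $N\ge2$. Taking $\beta=\alpha>0$, we also see that $c^{0,\alpha}$ cannot be replaced by $C^{0,\alpha}$ there.

(ii) By Theorem V.1, assumption (10) cannot be dropped from Theorem IV.1.

(iii) By Theorem V.2, the exponent in Theorem III.1(ii) is optimal for $N\geq3$, and Theorem IV.1 is false in these dimensions.

(iv) Our Hamiltonians depend on $x$. We do not know whether such examples exist with $H=H(p)$.

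In both examples we choose two functions first, and obtain $H$ by separating the superdifferentials of one from the subdifferentials of the other. H. V. Tran and Y. Yu [9] use a separation of this kind to construct a function on a ball of $R^4$ which solves $H(\nabla u)=c$ for a whole interval of constants $c$.

Let $u,v\in C(\overline\Omega)$ with $\max(u-v)=0$. We call the pair $(u,v)$ *$\gamma$-separated* if there are no sequences $x_k\in\Omega$, $y_k\in\overline\Omega$, $p_k\in D^+u(x_k)$, $q_k\in D^-v(y_k)$ such that

$$(u-v)(x_k)\to0,\qquad|x_k-y_k|(1+|p_k|)\to0,\qquad|p_k-q_k|(1+|p_k|)^\gamma\to0.\tag{18}$$

**Lemma V.1.** *Let $(u,v)$ be $\gamma$-separated. There are $\delta>0$ and a bounded continuous $H(x,p)$, satisfying (H2) and (H3)$_\gamma$ with $\Gamma_0=\overline\Omega$, such that $v$ and $w=\max(u+\delta,v)$ are distinct state-constraint solutions of (1).*

*Proof.* Put

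$$D(x,p;y,q)=|x-y|(1+|p|)+|p-q|(1+|p|)^\gamma,$$

$$\mathcal A_\delta=\{(x,p):\ x\in\Omega,\ (u-v)(x)>-\delta,\ p\in D^+u(x)\}.$$

By assumption, there is $\delta\in(0,1)$ such that $D\ge\delta$ whenever $(x,p)\in\mathcal A_\delta$, $y\in\overline\Omega$ and $q\in D^-v(y)$. Define

$$\chi(y,q)=\sup_{(x,p)\in\mathcal A_\delta}\big(1-D(x,p;y,q)/\delta\big)^+.$$

Then $0\le\chi\le1$, $\chi=1$ on $\mathcal A_\delta$, and $\chi(y,q)=0$ for $q\in D^-v(y)$. A term of the supremum is positive only if $|p-q|<1$, and then $1+|p|\le2(1+|q|)$. Therefore

$$\chi(y,q)-\chi(y',q')\le C(1+|q|)|y-y'|+C(1+|q|)^\gamma|q-q'|.$$

Since $u$ and $v$ are uniformly continuous, the bounded function

$$H(x,p)=-v(x)-\big(u(x)+\delta-v(x)\big)^+\chi(x,p)$$

satisfies (H2) and (H3)$_\gamma$.

We have $-w\le H\le-v$ everywhere. Hence $v$ is a subsolution and $w$ is a supersolution on $\overline\Omega$. Next, $H(y,q)=-v(y)$ for $q\in D^-v(y)$, so $v$ is a supersolution on $\overline\Omega$.

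Finally, let $x\in\Omega$ and $p\in D^+w(x)$. If $w(x)=v(x)$, then $w(x)+H(x,p)\le0$. Otherwise $w=u+\delta$ near $x$, so $(x,p)\in\mathcal A_\delta$ and $H(x,p)=-w(x)$. Thus $w$ is a subsolution. It differs from $v$ because $\max(w-v)=\delta$. $\square$

It suffices to find separated pairs in the lowest dimension concerned. Indeed, let $\Omega=\{F<0\}$, where $F$ is smooth and $\nabla F\neq0$ on $\{F=0\}$. Take a smooth function $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi'>0$ on $(1,\infty)$ and $\psi(\infty)=\infty$. Then

$$\widetilde\Omega=\{(x,x'):\ F(x)+\psi(|x'|^2)<0\}$$

is a bounded smooth domain whose slices for $|x'|<1$ equal $\Omega$. If $(u,v)$ is $\gamma$-separated on $\Omega$, then so is $(u(x)-|x'|^2,v(x))$ on $\widetilde\Omega$. For (18) forces the additional coordinates to tend to zero, and deleting them yields sequences satisfying (18) in $\Omega$.

In the two proofs below we suppose that sequences satisfying (18) exist, and derive a contradiction. We omit the index $k$ and pass to subsequences freely.

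*Proof of Theorem V.1.* Let $N=2$, with coordinates $(t,z)$. Fix an odd integer $m$ such that $1/m<\beta<1-1/m$, and consider the channel

$$\mathcal S=\{(t,z):\ -(1+t)^m<z<(1-t)^m\}.$$

Let $\Omega\subset\mathcal S$ be a bounded smooth domain which coincides with $\mathcal S$ for $|t|<2$. Put

$$u(t,z)=|z|^\beta e^{t\operatorname{sgn}z},\qquad v=2u.$$

These functions belong to $C^{0,\beta}(\overline\Omega)$. The maximum of $u-v$ is $0$, attained exactly on $[-1,1]\times\{0\}$. By Lemma V.1, we need only show that $(u,v)$ is $\gamma$-separated.

Suppose that (18) holds, and write $x=(t,z)$, $y=(t',z')$, $p=(\tau,P)$, $q=(\tau',P')$. At points of $\Omega$ with $z=0$, the set $D^+u$ is empty. By the symmetry $(t,z)\mapsto(-t,-z)$, we may thus assume $z>0$. Then $z\to0$, $t\to t_0\in[-1,1]$, and

$$\tau=z^\beta e^t,\qquad P=\beta z^{\beta-1}e^t\to\infty,\qquad\tau P^\gamma\to I:=\beta^\gamma e^{(1+\gamma)t_0}.$$

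From (18) and $1-\beta>1/m$ we infer that $\tau',P'>0$ for large $k$, and

$$P'/P\to1,\qquad\tau'(P')^\gamma\to I,\qquad t'-t=o(z^{1/m}).\tag{19}$$

On the other hand, if $z'>0$, then

$$v_t(y)\,v_z(y)^\gamma\to2^{1+\gamma}I.\tag{20}$$

There are four possibilities for $y$.

(a) *$z'=0$.* There is a smooth curve in $\overline\Omega$ through $y$, with tangent $(1,0)$, along which $v$ has derivative zero at $y$. If $|t'|<1$, take the axis. If $t'=\pm1$, take the boundary curve, on which $v$ vanishes to order $m\beta>1$. Hence $\tau'=0$, a contradiction.

(b) *$z'\ne0$ and $y\in\Omega$.* Then $q=\nabla v(y)$. Since $P'>0$, we have $z'>0$, and (20) contradicts (19).

(c) *$z'=(1-t')^m\ne0$.* Since $x\in\Omega$, we have $1-t>z^{1/m}$. By (19), $t'<1$, so $z'>0$. For some $\lambda\geq0$,

$$q=\nabla v(y)+\lambda\big(m(1-t')^{m-1},1\big).$$

Thus $\tau'\ge v_t(y)>0$ and $P'\ge v_z(y)>0$. Again (20) contradicts (19).

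(d) *$z'=-(1+t')^m\ne0$.* For some $\lambda\geq0$,

$$q=\nabla v(y)-\lambda\big(m|z'|^{1-1/m},1\big).$$

From $P'>0$ we get $z'>0$. From $\tau'>0$ we get $\lambda\le C(z')^{\beta-1+1/m}=o(v_z(y))$. Hence $v_z(y)/P\to1$, which means that

$$z'/z\to2^{1/(1-\beta)}>1.$$

But $x\in\Omega$ gives $-1-t<z^{1/m}$. By (19), $(z')^{1/m}=-1-t'\le(1+o(1))z^{1/m}$, a contradiction. $\square$

*Proof of Theorem V.2.* Let $N=3$. Set $\beta=1-1/\gamma\in(\alpha,1)$, and choose $\theta\in(0,1)$ with $\beta/(1+\theta)>\alpha$. For $x=(x_1,x_2,t)$ put

$$e_a(t)=(\cos t,\sin t,0),\qquad e_b(t)=(-\sin t,\cos t,0),\qquad a=x\cdot e_a(t),\qquad b=x\cdot e_b(t).$$

Then $(a,b,t)$ are global smooth coordinates, and $\{a=0\}$ is a helicoid. For fixed $x_1,x_2$ we have $\partial_ta=b$ and $\partial_tb=-a$.

Let $c(t)=\cos(t/2)$. For $a\ge0$, let $\rho(a,t)$ be the largest nonnegative root of

$$\rho^{1+\theta}+c(t)\rho=a.\tag{21}$$

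The function $\rho$ is continuous, and it is smooth and positive for $a>0$. For $|t|\le2\pi$, it vanishes exactly when $a=0$ and $|t|\le\pi$.

Let $K=\{a=b=0,\ |t|\le\pi\}$. We take for $\Omega$ a bounded smooth domain, convex in the coordinates $(a,b,t)$, which is contained in $\{a>0\}$ and coincides with that set near $K$. We choose it so close to $K$ that $\rho\le1$ and $|t|<2\pi$ on $\overline\Omega$.

In $\Omega$, the quantity $\Delta=c+(1+\theta)\rho^\theta$ satisfies

$$\rho\Delta=a+\theta\rho^{1+\theta},\qquad\theta\rho^\theta\le\Delta\le3.\tag{22}$$

The partial derivatives of $\rho(a,t)$ are $\rho_a=1/\Delta$ and $\rho_t=-\rho c'/\Delta$. It follows that $\rho^{1+\theta}$ is Lipschitz on $\overline\Omega$. Define

$$u=-\rho^\beta+|b-\rho c'(t)|,\qquad v=2|b|.$$

Then $v$ is Lipschitz on $\overline\Omega$. The function $u$ belongs to $C^{0,\beta/(1+\theta)}(\overline\Omega)\subset c^{0,\alpha}(\overline\Omega)$ and is locally Lipschitz in $\Omega$. Since $|c'|\le1/2$ and $\rho\le1$,

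$$u-v\le-\tfrac12\rho^\beta-|b|.$$

Hence the maximum of $u-v$ is $0$, attained exactly on $K$. By Lemma V.1, it remains to show that $(u,v)$ is $\gamma$-separated.

Suppose that (18) holds. Then $x$ and $y$ approach $K$, and $\rho(x)\to0$. On the surface $b=\rho c'$, the function $u$ is a smooth function plus the absolute value of a smooth function with nonzero gradient, so $D^+u$ is empty there. Thus $\sigma=\operatorname{sgn}(b-\rho c')=\pm1$ at $x$, and $p=\nabla u(x)$.

The derivative of $\rho$ in $t$, for fixed $x_1,x_2$, is $(b-\rho c')/\Delta$. Writing $\Lambda=(\beta\rho^{\beta-1}+\sigma c')/\Delta$, we find

$$p\cdot e_a(t)=-\Lambda,\qquad p\cdot e_b(t)=\sigma,\qquad p_3=-\sigma\big(\Lambda|b-\rho c'|+a+\rho c''\big).\tag{23}$$

For small $\rho$ we have $\Lambda\ge\beta\rho^{\beta-1}/(2\Delta)$, so $|p|\to\infty$. Since $c''=-c/4$, equations (21) and (22) give

$$a+\rho c''=\tfrac14\big(3a+\rho^{1+\theta}\big)\ge\tfrac14\rho\Delta.$$

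Using $\gamma(1-\beta)=1$ and $\gamma>1$, we conclude that

$$|p_3|\,|p|^\gamma\ge\tfrac14(\beta/2)^\gamma\Delta^{1-\gamma}\ge\tfrac14(\beta/2)^\gamma3^{1-\gamma}>0.\tag{24}$$

Now $|q|\to\infty$ and $v$ is Lipschitz, so $y\in\partial\Omega$ for large $k$. As $y$ is near $K$, it lies on the helicoid. Let $t'$ be its third coordinate. By (18), $|t-t'|\,|p|\to0$ and $p-q\to0$. Hence (23) gives

$$|q\cdot e_b(t')|\to1.$$

The line through $y$ with direction $e_b(t')$ lies in the helicoid. If $b(y)\ne0$, then $v$ has slope $\pm2$ along this line near $y$, which forces $|q\cdot e_b(t')|=2$. Therefore $b(y)=0$ for large $k$; that is, $y$ lies on the $t$-axis.

Near $K$ this axis is contained in $\partial\Omega$, and $v$ vanishes on it. Hence $q_3=0$ and $|p-q|\ge|p_3|$. Then (24) contradicts (18). $\square$
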